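# How Much Can Implied Literals Save? The Exact Exponents of the Gap between ROBDD-∞ and ROBDD

Claude

*Autonomous unpublished manuscript*

**Abstract**: Lai, Liu and Wang extended reduced ordered binary decision diagrams (ROBDDs) by storing implied literals in the nodes, which gives the languages ROBDD-$i$ and ROBDD-∞. They showed that this can save a factor of about $2^{n/2}$ on $n$ variables over one particular variable order. We determine the largest possible saving for diagrams of subexponential size. Consider the functions whose ROBDD-$i$ has at most $s(n)$ nodes, where $1\le i\le\infty$, $s(n)/n\to\infty$ and $s(n)=2^{o(n)}$. If the order is kept, their worst-case ROBDD size is $2^{(\alpha+o(1))n}$ with $\alpha=\log_6 3\approx0.6131$. If the ROBDD may use its best order, the worst-case size is $2^{(\gamma+o(1))n}$ with

$$\gamma=1-\frac{2}{1+\sqrt{1+4\log_2 3}}\approx0.4608 .$$

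The upper bound comes from moving a random set of variables to the front of the order. For the lower bound, we construct for every $\varepsilon>0$ explicit diagrams with $O_\varepsilon(n)$ nodes and at most one implied literal per node, whose functions need ROBDDs of size $2^{(\gamma-\varepsilon)n}$ over every order. In the same range of sizes, the two exponents also give the worst-case cost of negating a ROBDD-∞.

## 1 Introduction

In knowledge compilation, a propositional theory is translated once into a language in which later queries are cheap. Candidate languages are compared by their succinctness and by the operations that they support in polytime [1]. ROBDD [2] supports many operations but is often large, so it is natural to ask how much space a given extension of it can save.

Lai, Liu and Wang [3] proposed to store in each node some of the literals implied by its function. Storing up to $i$ of them gives the canonical language ROBDD-$i$, and storing all of them gives ROBDD-∞. Their separating example is $(x_1\leftrightarrow y_1)\wedge\dots\wedge(x_{n/2}\leftrightarrow y_{n/2})$, with every $x_j$ ordered before every $y_j$. Its ROBDD-∞ is linear and its ROBDD has more than $2^{n/2}$ nodes, but the gap disappears when the variables are interleaved. They also proposed compiling a theory into ROBDD by way of ROBDD-∞, so the size of the gap is also the cost of their conversion step.

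Lai, Liu and Yin [4] placed ROBDD-∞ in a hierarchy of OBDDs with conjunctive decomposition and separated the levels over a fixed order. Calí and Razgon [5] proved that OBDDs with unrestricted decomposable conjunctions are exponentially more succinct than OBDDs over any order. For implied literals, a gap of $2^{\Omega(n)}$ over all orders can be obtained from the shifted equality function of communication complexity [6]. Thus the existence of an exponential gap is known. To our knowledge, no earlier work determines the constant in the exponent or gives a nontrivial upper bound on it. Closest in spirit is the work of Bollig and Wegener [7], who determined the largest growth caused by one OBDD synthesis step followed by optimal reordering.

This paper contains the following results.

1. A diagram with implied literals that has $s$ nodes and $n$ variables has an equivalent ROBDD of size $O(s^{1-\alpha}2^{\alpha n})$ over the same order. The constant $\alpha$ is optimal (Section 3).

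2. It has an equivalent ROBDD of size $2^{\gamma n+O(\sqrt{n\log(ns)})}\cdot s$ over another order, which a simple randomized algorithm finds (Section 4). Since $\gamma<1/2$, no diagram of subexponential size can make the $2^{n/2}$ bound of [3] hold over all orders.

3. The constant $\gamma$ is optimal. Diagrams of linear size with at most one implied literal per node come arbitrarily close to it (Section 5). This is our main result.

Both lower bounds also apply to every diagram with implied literals for the negated function. They therefore measure exactly how badly ROBDD-∞ fails to support negation, a failure first shown in [3].

Our constructions use several familiar ingredients. These are selector variables that choose among rearranged copies of a function [6, 8], the multiplexer [9], universal hashing [10], radix conversion with a bounded state [11], and expanders [12].

## 2 Diagrams with Implied Literals and Their Subfunctions

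Logarithms are binary. We write

$$\lambda=\log 3,\qquad \alpha=\frac{\lambda}{1+\lambda},\qquad \kappa=\frac{1-\gamma}{\gamma}\approx1.1701 .$$

The constant $\gamma$ is the root in $(0,1)$ of

$$\gamma=\lambda(1-\gamma)^2,\qquad\text{equivalently}\qquad \lambda(1-\gamma)\kappa=1. \tag{1}$$

A *term* is a consistent set of literals, read as their conjunction. The result of conditioning a function $f$ on an assignment $a$ is $f|a$. The *subfunctions of $f$ at a set $A$* of variables are the functions $f|a$, where $a$ ranges over the assignments to $A$. Every node of the ROBDD of $f$ represents a different subfunction at one of the $n+1$ prefixes of the order. As in [3], the size of a diagram is its number of nodes.

**Definition 1** [3]. An *OBDD-L* is a rooted DAG with three kinds of nodes. The False node represents *false*. A True node $v$ carries a term $L(v)$ and represents that term. A non-terminal node $v$ carries a term $L(v)$, a variable $var(v)$ and two children, and represents

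$$\phi(v)=L(v)\wedge core(v),\qquad core(v)=(\neg var(v)\wedge\phi(lo(v)))\vee(var(v)\wedge\phi(hi(v))).$$

Let $U(v)$ consist of $var(v)$ and the variables occurring in proper descendants of $v$. We require that $var(v)$ precedes all variables occurring in those descendants, and that $L(v)$ has no variable in $U(v)$. For a True node, we put $core(v)=true$ and $U(v)=\varnothing$.

The definition in [3] also prescribes which implied literals are stored first. Our statements about arbitrary OBDDs-$L$ do not need that condition, and the diagrams that we construct satisfy it.

**Definition 2** [3]. The *ROBDD-$i$* of *false* is the False node. For a satisfiable $f$, the root stores the set $L$ of the first $i$ literals implied by $f$, or all of them if there are fewer. If $f|L$ is *true*, the root is a True node. Otherwise it tests the least variable on which $f|L$ depends, and its children are the ROBDDs-$i$ of the two cofactors of $f|L$. Equal functions share a node.

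We call a ROBDD-∞ *thin* if each node stores at most one literal. A thin ROBDD-∞ is also the ROBDD-$i$ of its function for every $i\ge1$.

The next proposition describes the subfunctions of an OBDD-$L$.

**Proposition 1.** Let an OBDD-$L$ over $x_1<\dots<x_n$ represent $f$, and let $a$ assign $x_1,\dots,x_p$. Then $f|a$ is either *false* or $T\wedge core(v)$. Here $v$ is a non-False node with $U(v)\subseteq\{x_{p+1},\dots,x_n\}$, and $T$ is a term over $\{x_{p+1},\dots,x_n\}\setminus U(v)$.

**Proof.** Follow $a$ from the root to the first node $v$ that is terminal or tests an unassigned variable. If $v$ is the False node, then $f|a$ is *false*. Otherwise collect the literals stored along the path, including $L(v)$. By Definition 1, they are on distinct variables outside $U(v)$, and no variable of $U(v)$ is assigned. If $a$ falsifies one of these literals, then $f|a$ is *false*. If not, let $T$ consist of the unassigned ones. ■

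We use the following criterion for all our lower bounds.

**Proposition 2.** Let $f$ have $n$ variables, let $\prec$ be any order on them, and let $g$ arise from $f$ by fixing some variables. Let $A$ be a $\prec$-prefix of the remaining variables. Suppose that $g$ has $Q$ distinct subfunctions at $A$, each of which is satisfiable and implies a literal. Then the ROBDD of $f$ over $\prec$, and every OBDD-$L$ for $\neg f$ over $\prec$, have at least $Q/(2n+1)$ nodes.

**Proof.** Exchanging the terminals of the ROBDD gives an OBDD-$L$ for $\neg f$, so it suffices to treat such diagrams.

Let $\psi$ be one of the $Q$ subfunctions, with $\psi\Rightarrow l$. Then $\neg\psi$ is satisfiable. If $\neg\psi$ implies a literal $l'$, then $\neg l'\Rightarrow\psi\Rightarrow l$, which forces $\psi=l$. Hence, with at most $2n$ exceptions, $\neg\psi$ implies no literal.

Take a prefix of $\prec$ whose unfixed variables are exactly $A$, and let $\tau$ be the part of the fixing assignment that lies outside this prefix. Proposition 1 gives $\neg\psi=(T\wedge core(v))|\tau$. If $\neg\psi$ implies no literal, then $T|\tau$ is *true*, so $v$ determines $\psi$. The diagram therefore has at least $\max(1,Q-2n)\ge Q/(2n+1)$ nodes. ■

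It is convenient to describe thin diagrams by machines that read variables and write literals.

**Definition 3.** An *emitter* over $x_1<\dots<x_n$ is a layered DAG of states, all reachable from a root in layer 0. A state in layer $t$ is either final or has two transitions into layer $t+1$, one for each value of $x_{t+1}$. Each transition emits at most one literal. We require:

- (E1) On every path from the root to a final state, the emitted literals are on distinct variables, none of which is read on that path.
- (E2) The two transitions leaving a state never emit the same literal.

The emitter accepts an assignment iff the assignment satisfies all literals emitted on its path.

**Proposition 3.** The function of an emitter with $S$ states has a thin ROBDD-∞ with at most $2S+1$ nodes.

**Proof.** Let $g_q$ be the function computed from state $q$. We first show that $g_q\wedge\neg l$ is satisfiable for every literal $l$. Walk from $q$ to a final state. When the variable of $l$ is read, choose the value that falsifies $l$. Elsewhere, use (E2) to choose a transition that does not emit $l$. By (E1), the values read, the literals emitted and $\neg l$ are jointly consistent.

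Associate with a transition into $q$ the function $l\wedge g_q$ if it emits $l$, and $g_q$ if it emits nothing. In the first case, $g_q$ does not involve the variable of $l$. So in both cases the associated function implies exactly the literals that the transition emits.

Suppose that $q$ is not final and $g_q$ does not depend on the variable read at $q$. Then its two transitions have the same function. By (E2) neither emits a literal, so $g_q$ is also the function of a successor of $q$. By skipping such states, we see that a nonconstant $g_q$ has two transition functions as its cofactors on its least essential variable.

By induction along Definition 2, each node of the ROBDD-∞ represents the function of the root state or of a transition. Both claims follow. ■

## 3 On the Gap over a Fixed Order

We begin with the simpler case, in which the ROBDD inherits the order. The constant $\alpha$ arises because $p$ variables have $2^p$ assignments, while the other variables support $3^{n-p}$ terms.

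**Proposition 4.**

(a) If $f$ has an OBDD-$L$ with $s$ nodes and $n$ variables, then its ROBDD over the same order has $O(s^{1-\alpha}2^{\alpha n})$ nodes.

(b) For all integers $1\le M\le n$, there is a function $f$ on $n$ variables with a thin ROBDD-∞ of size $O(Mn)$ and the following property. Over the same order, the ROBDD of $f$ and every OBDD-$L$ for $\neg f$ have at least $2^{\alpha n-O(n/M+\log n)}$ nodes.

**Proof.** (a) By Proposition 1, the number of satisfiable subfunctions at the prefix of length $p$ is at most

$$\min(2^p,\;s3^{n-p})\le(2^p)^{\alpha}(s3^{n-p})^{1-\alpha}=s^{1-\alpha}2^{\alpha n}.$$

As a function of $p$, the minimum decays geometrically on both sides of its peak. Summing over $p$ gives the bound.

(b) We convert bits into ternary digits. The state is an integer $z$ with $0\le z<B$, where $B$ depends only on the layer. Initially $z=0$ and $B=1$. On reading a bit $x$, replace $(z,B)$ by $(2z+x,2B)$. If now $B\ge3M$, output the digit $z\bmod3$ and replace $(z,B)$ by $(\lfloor z/3\rfloor,\lceil B/3\rceil)$. After every step, $z<B\le3M$.

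Let $e(p)$ be the number of digits output in $p$ steps. Each rounding increases $B$ by a factor of at most $1+1/M$. Hence $1\le2^p\big((1+1/M)/3\big)^{e(p)}$, and so $e(p)\le p/\lambda+O(p/M)$. Stop after the largest $p$ with $p+e(p)\le n$. Then $p+e(p)\ge n-1$, which gives $p\ge\alpha n-O(n/M)$.

For the $j$th digit, emit nothing, $x_{p+j}$ or $\neg x_{p+j}$ according as the digit is 0, 1 or 2. Condition (E1) is clear. Condition (E2) holds because $2z$ and $2z+1$ differ modulo 3. There are $O(Mn)$ states.

The input can be recovered from the digits and the final state by running the steps backwards. Hence at least $2^p/(3M)$ different terms are subfunctions at $\{x_1,\dots,x_p\}$, and at most one of them is empty. Apply Propositions 2 and 3. ■

## 4 Transforming ROBDD-∞ into ROBDD with Reordering

Suppose that a variable is moved to the front of the order. If it occurs in the term $T$ of Proposition 1, its literal has already been checked and can be forgotten. If it occurs in the core, its value may have to be remembered. The algorithm in Figure 1 balances these two effects for all nodes at once.

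```
procedure Reorder(x_1 < ... < x_n)
1:  put each variable into R independently with probability γ
2:  list the variables of R in their old order
3:  append the other variables in their old order
4:  return the resulting order
```

Figure 1. The algorithm Reorder

**Proposition 5.** Let $f$ have an OBDD-$L$ with $s$ nodes and $n$ variables, and put $\delta=\sqrt{(n/2)\ln(2(n+2)s)}$. With probability at least $1/2$, the ROBDD of $f$ over the order returned by Reorder has at most $2(n+1)s\,2^{\gamma n+\delta}$ nodes.

**Proof.** Consider $0\le p\le n$ and a non-False node $v$ with $U(v)\subseteq\{x_{p+1},\dots,x_n\}$. Put $W=\{x_{p+1},\dots,x_n\}\setminus U(v)$ and

$$X_{p,v}=\gamma p+|U(v)\cap R|+\lambda(1-\gamma)\,|W\setminus R| .$$

By (1), the expectation of $X_{p,v}$ is $\gamma p+\gamma|U(v)|+\gamma|W|=\gamma n$. The expectation of $|R|$ is also $\gamma n$.

Since $\lambda(1-\gamma)<1$, each of these random variables is a sum of $n$ independent terms in $[0,1]$. By Hoeffding's inequality [13], each exceeds $\gamma n+\delta$ with probability at most $e^{-2\delta^2/n}=1/(2(n+2)s)$. There are at most $(n+2)s$ of them. So with probability at least $1/2$ none exceeds $\gamma n+\delta$, and we assume this from now on.

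A prefix of the new order that lies inside $R$ has at most $2^{|R|}$ subfunctions. Every other prefix has the form $R\cup\{x_1,\dots,x_p\}$. Assign $x_1,\dots,x_p$ first, obtaining *false* or $T\wedge core(v)$, and then assign the rest of $R$.

For a given $v$, the core has at most $2^{|U(v)\cap R|}$ possible results. The term is either falsified or loses its literals on $R$. What remains is a term over $W\setminus R$ that is determined by the values of $x_1,\dots,x_p$. So $v$ accounts for at most

$$2^{|U(v)\cap R|}\min\big(2^p,\,3^{|W\setminus R|}\big)\le2^{|U(v)\cap R|}\,2^{\gamma p}\,3^{(1-\gamma)|W\setminus R|}=2^{X_{p,v}}$$

satisfiable subfunctions. Each of the $n+1$ prefixes therefore has at most $1+s2^{\gamma n+\delta}$ subfunctions. ■

ROBDD-∞ is canonical and supports conditioning in polytime [3, Propositions 2 and 9]. Given a ROBDD-∞, we can therefore list the subfunctions prefix by prefix, keeping one assignment for each and detecting duplicates by sorting their canonical diagrams. In the event considered in the proof, this builds the new ROBDD in time $2^{\gamma n+\delta}\,\mathrm{poly}(n,s)$.

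## 5 On the Gap over All Orders

Reorder never looks at the diagram. We now show that, in the worst case, no choice of order has a better exponent.

**Proposition 6.** There is a constant $c$ such that the following holds for all integers $M\ge5$ and $n\ge M^c$. There is an explicit function $f$ on $n$ variables with a thin ROBDD-∞ of size at most $2^{cM}n$ such that, over every order, the ROBDD of $f$ and every OBDD-$L$ for $\neg f$ have at least

$$2^{(\gamma-c/\sqrt M)\,n}$$

nodes.

The function has two parts, one for each effect described in Section 4. A multiplexer forces an ROBDD to remember variables that it has read early. An erasure code, written in implied literals, forces it to remember the encoded bits even after a fraction $\gamma$ of those literals has been checked. We define the function, choose a prefix of the given order at which the two costs add up to $\gamma n$, and then count the subfunctions. All constants hidden in $O(\cdot)$ are absolute.

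### 5.1 The Function

**Expanders.** For every perfect square $r$, the Margulis graph on $[r]=\{1,\dots,r\}$ is given by eight explicit permutations. All its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [12, Construction 8.1 and Theorem 8.2].

Take all products of $e$ of these permutations, where $e$ is least with $(5\sqrt2/8)^e\le1/M$. This gives permutations $\pi_0,\dots,\pi_{\Delta-1}$ of $[r]$, where $\Delta=8^e$ is independent of $r$ and $M\le\Delta\le M^{O(1)}$. Applying the eigenvalue bound to the centered indicator of a set $S\subseteq[r]$, we obtain

$$\frac1r\sum_{j=1}^r\Big(\Pr_a[\pi_a(j)\in S]-\frac{|S|}{r}\Big)^2\le\frac1{M^2}. \tag{2}$$

**Variables and seeds.** The main variables are $y_{i,j}$ for $i\in[M]$ and $j\in[r]$. They form $M$ rows of length $r$ and are ordered row by row. A *seed* consists of the following data.

1. Integers $2\le d\le k\le\lfloor\gamma M\rfloor$. Row $d$ is the *address row*. The other $u=k-1$ rows among the first $k$ are the *source rows*.

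2. A set $W\subseteq\{k+1,\dots,M\}$ of $w=\lceil\kappa u\rceil$ *code rows*. There is room for them, since $k+w\le\gamma M+\kappa(\gamma M-1)+1\le M$. The other rows after row $k$ form the set $V$ of *data rows*. Note that $u\le w\le2u$.

3. A map $h:\{0,1\}^u\to\mathbb F_3^W$ of the form $h(x)=\xi x+\eta$. Here $\mathbb F_3^W$ is identified with the field of $3^w$ elements, $x$ is padded with zeros, and $\xi,\eta$ are field elements.

4. Indices $a_i=\xi'\omega_i+\eta'$ for $i\in W$. Here $\{0,\dots,\Delta-1\}$ is identified with the field of $\Delta$ elements, $\omega_1,\dots,\omega_M$ are fixed distinct elements, and $\xi',\eta'$ are field elements.

For uniform $\xi,\eta$, the words $h(x)$ are uniform and pairwise independent. The same holds for the $a_i$ when $\xi',\eta'$ are uniform.

The number of seeds is at most $M^2\,2^M\,9^M\Delta^2=2^{O(M)}$, independently of $r$. We place $m=O(M)$ selector variables before the rows and map their assignments onto the seeds.

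Let $r$ be the largest square with $m+Mr\le n$. Any leftover variables come last and are ignored. Put $G=4M^2\Delta$. If $c$ is large enough, then $n\ge M^2$, $r\ge G$, and

$$Mr=n-O(\sqrt{nM})=n-O(n/\sqrt M). \tag{3}$$

**The emitter.** It reads the selectors, then reads the first $k$ rows, and stops. Two independent parts emit the literals.

*The coding part* reads the source rows. It cuts their $ur$ bits into consecutive blocks $x^1,\dots,x^r$ of $u$ bits each. For $j<r$, the *masked word* of block $j$ is obtained from $h(x^j)$ as follows: for each $e\le u$, negate the $e$th nonzero digit, if there is one, when the $e$th bit of $x^{j+1}$ is 1.

Digit $i\in W$ of the masked word refers to the variable $y_{i,\pi_{a_i}(j)}$. The values $0$, $1$ and $-1$ stand for no literal, the positive literal and the negative literal. On reading the $e$th bit of $x^{j+1}$, the emitter emits the literal of the $e$th nonzero digit, if there is one. Nonzero digits after the $u$th are dropped. The purpose of the masking is to ensure (E2).

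*The addressing part* reads row $d$, which is cut into consecutive windows of length $G$, the last possibly shorter. If the row contains no 1, nothing is emitted. Otherwise, let $j$ be the position of the first 1. Write the number of further 1s in the same window as $aM+(i-1)$, with $i\in[M]$. If $a<\Delta$ and $i\in V$, the positive literal $y_{i,\pi_a(j)}$ is emitted on reading the last variable of that window.

Condition (E1) holds because all emitted literals lie in rows after row $k$, the sets $V$ and $W$ are disjoint, and the $\pi_a$ are permutations. For (E2), two coding transitions from the same state emit opposite literals or nothing. Two addressing transitions from the same state that both emit have counts differing by one, so they use different rows.

The coding part remembers at most two blocks. The addressing part remembers an offset and a count within the current window, or that it has not started or has finished. Including the seed, each layer has $2^{O(M)}$ states. By Proposition 3, the function $f$ of this emitter has a thin ROBDD-∞ with $2^{O(M)}n$ nodes.

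Once the selectors are fixed, $f$ becomes a conjunction $C\wedge I$ on disjoint sets of variables. The coding function $C$ involves the source and code rows. The addressing function $I$ involves the address and data rows, and does not depend on $h$ or the $a_i$.

### 5.2 Choosing a Prefix

Fix an arbitrary order $\prec$ and restrict it to the main variables. With respect to a prefix $A$ of this order, we call a variable *early* if it belongs to $A$, and *late* otherwise.

**Proposition 7.** There are a prefix $A$ and parameters $k,d,W$ of a seed such that:

(a) the address row has at least $r/M$ late variables, and the source rows together have at most $3r$;

(b) the code rows have at least $(1-\gamma-2/M)wr$ late variables;

(c) the data rows have at least $(\gamma M-u-2)r$ early variables.

**Proof.** Let $\rho$ denote the current fraction of early variables in rows $k+1,\dots,M$. We run the procedure in Figure 2.

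```
procedure Find-prefix(≺)
1:  A ← ∅;  k ← 2;  d ← 2;  K ← ⌈r/M⌉
2:  while ρ < γ and k < ⌊γM⌋ do
3:      if row d has more than K late variables then
4:          add the next variable of ≺ to A
5:      else
6:          k ← k + 1
7:          if row k has at least K late variables then d ← k endif
8:      endif
9:  endwhile
10: W ← the w rows after row k with the fewest early variables
```

Figure 2. The procedure Find-prefix

Each iteration increases $|A|$ or $k$, so the loop terminates. It preserves the following invariant: row $d$ has at least $K$ late variables, and each other row among $2,\dots,k$ has at most $K$. Counting row 1 in full, the source rows have at most $r+MK\le3r$ late variables. This proves (a).

There are always more than $M/2$ rows after row $k$, so one iteration changes $\rho$ by at most $2/M$. Initially $\rho=0$, and hence $\rho\le\gamma+2/M$ at the end. By Line 10, the fraction of early variables is at most $\rho$ in the code rows. This proves (b).

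If $k=\lfloor\gamma M\rfloor$, then $u+2>\gamma M$ and (c) is trivial. Otherwise $\rho\ge\gamma$, so the data rows contain at least $\gamma|V|r$ early variables. Finally,

$$|V|=M-u-1-w\ge M-(1+\kappa)u-2=M-u/\gamma-2,$$

which gives (c). ■

### 5.3 Counting Subfunctions

We keep $A,k,d,W$ as given by Proposition 7, and treat the addressing part first.

**Proposition 8.** Set the early variables of the address row to 0. Then the assignments to the early data variables yield at least $2^{(\gamma M-u)r-O(r\sqrt M)}$ distinct subfunctions of $I$, all satisfiable.

**Proof.** Each subfunction is satisfied by setting the rest of the address row to 0.

Call a position $j$ of the address row *good* if it is late and is followed by at least $M\Delta-1$ late positions in its own window. There are at most $2r/G$ windows, and each has fewer than $M\Delta$ late positions that are not good. By Proposition 7(a), the number of good positions is at least

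$$\frac rM-\frac{2r}{G}\,M\Delta=\frac r{2M}.$$

Let $S$ be the set of columns that are not of the form $\pi_a(j)$ with $j$ good. For every good $j$ we have $\Pr_a[\pi_a(j)\in S]=0$. So (2) gives $|S|/r\le\sqrt{2/M}$, and at most $r\sqrt{2M}$ data variables lie in the columns of $S$.

Now take a data variable $y_{i,\pi_a(j)}$ with $j$ good. Set position $j$ of the address row to 1, together with $aM+i-1$ subsequent late positions of its window. Set all other positions to 0. Then $I$ equals this data variable.

Hence two assignments that differ on an early data variable outside the columns of $S$ give different subfunctions. By Proposition 7(c), there are at least $(\gamma M-u-2)r-r\sqrt{2M}$ such variables. ■

We turn to the coding part. For an assignment $x=(x^1,\dots,x^r)$ to the source rows, let $T(x)$ be the set of literals that the coding part emits on late variables. The early code variables play the role of erasures.

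**Proposition 9.** One can choose $h$, the indices $a_i$, and values for the late source variables so that $T(x)$ takes at least $2^{ur-O(r\sqrt M)}$ distinct nonempty values as the early source variables vary.

**Proof.** At first we let all source variables vary. Fix $h$ and the $a_i$, let $x$ be uniform, and write $H$ for Shannon entropy.

For $j<r$, let $T_j$ be the part of $T=T(x)$ that comes from the masked word of block $j$. Different blocks refer to different variables, so $T$ determines each $T_j$. Applying the chain rule from the last block backwards, we get

$$H(T)=ur-H(x\mid T)\ge ur-u-\sum_{j<r}H(x^j\mid x^{j+1},T_j). \tag{4}$$

Let $Z_j$ be the masked word of block $j$, restricted to the digits that refer to late variables. Let $b_j$ be the number of these digits; it depends on the $a_i$ but not on $h$ or $x$. We have

$$H(x^j\mid x^{j+1},T_j)\le H(Z_j\mid T_j)+H(x^j\mid x^{j+1},Z_j). \tag{5}$$

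We now average over independent uniform choices of $\xi,\eta,\xi',\eta'$, in three steps.

(1) *Dropped digits.* The term $T_j$ determines $Z_j$ unless $h(x^j)$ has more than $u$ nonzero digits. If this event has probability $q$, then $H(Z_j\mid T_j)\le1+q\lambda w$.

For random $h$, the number of nonzero digits is binomial. Its mean is $2w/3\le0.79u+1$ and its variance is at most $w\le2u$. By Chebyshev's inequality, the average of $q$ is $O(1/u)$. Hence the average of $H(Z_j\mid T_j)$ is $O(1)$.

(2) *Collisions.* Fix the $a_i$, $x^j$ and $x^{j+1}$. Masking by $x^{j+1}$ is a bijection of $\mathbb F_3^W$. By pairwise independence, any other value of block $j$ produces the same $Z_j$ with probability $3^{-b_j}$ over $h$. The expected number of values of block $j$ that are compatible with $(x^{j+1},Z_j)$ is thus at most $1+2^u3^{-b_j}$. By concavity of the logarithm,

$$\mathbb E_h\,H(x^j\mid x^{j+1},Z_j)\le\log(1+2^u3^{-b_j})\le1+\max(0,\,u-\lambda b_j).$$

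(3) *Spread of the erasures.* Let $S_i$ be the set of late positions of row $i$, and put $b=\sum_{i\in W}|S_i|/r$. By Proposition 7(b) and equation (1),

$$\lambda b\ge\lambda(1-\gamma)\kappa u-2\lambda\ge u-4 .$$

The number $b_j$ is a sum of $w\le M$ pairwise independent indicators, with mean $\mu_j=\sum_{i\in W}\Pr_a[\pi_a(j)\in S_i]$. Hence $\mathbb E|b_j-\mu_j|\le\sqrt M/2$. By inequality (2) and Cauchy–Schwarz, $\sum_j|\mu_j-b|\le rw/M\le r$. Therefore

$$\sum_{j<r}\mathbb E\max(0,\,u-\lambda b_j)\le r\big(4+\lambda+\lambda\sqrt M/2\big).$$

We substitute these three estimates into (4) and (5), and use $u\le M\le r$. This gives $\mathbb E\,H(T)\ge ur-O(r\sqrt M)$. Choose $h$ and the $a_i$ so that the number $N$ of values of $T(x)$ is as large as possible. Then $N\ge2^{ur-O(r\sqrt M)}$.

We also have $N\ge2$. Indeed, by Proposition 7(b) and $r\ge G$, some code row $i$ has two late variables. For any $a_i$, one of them is $y_{i,\pi_{a_i}(j)}$ with $j<r$. Take $h$ constant, with digit $i$ as its only nonzero digit. Then this variable occurs in $T(x)$ with either sign, depending on the first bit of $x^{j+1}$.

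So, for the maximizing choice, at least $N/2$ values of $T(x)$ are nonempty. Pick one preimage of each. By Proposition 7(a), at least a fraction $2^{-3r}$ of these preimages agree on all late source variables. ■

**Proof of Proposition 6.** The size bound was proved in Section 5.1. Given an order $\prec$, take the prefix $A$ and the seed supplied by Propositions 7 and 9. Fix the selectors to this seed, the late source variables as in Proposition 9, and the leftover variables arbitrarily. Call the resulting function $g$.

For each nonempty term $T(x)$ of Proposition 9, assign the early source variables according to $x$. Assign the early code variables so that they satisfy the literals emitted on them. This turns $C$ into exactly $T(x)$. Independently, we can turn $I$ into any subfunction $\psi$ of Proposition 8.

Every conjunction $T(x)\wedge\psi$ is thus a subfunction of $g$ at $A$. It is satisfiable and implies a literal. Its two factors are satisfiable and lie on fixed disjoint sets of variables, so it determines both of them. The number of these subfunctions is at least

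$$2^{ur-O(r\sqrt M)}\cdot2^{(\gamma M-u)r-O(r\sqrt M)}=2^{\gamma Mr-O(r\sqrt M)}=2^{\gamma n-O(n/\sqrt M)},$$

where the last step uses (3). Proposition 2 completes the proof, because $\log(2n+1)=O(n/\sqrt M)$. ■

A constant $M$ gives diagrams of size $O_\varepsilon(n)$ and the lower bound $2^{(\gamma-\varepsilon)n}$. The choice $M=\lfloor\log n\rfloor$ gives diagrams of polynomial size and the lower bound $2^{\gamma n-O(n/\sqrt{\log n})}$. In general, we have the following.

**Corollary 1.** Let $1\le i\le\infty$, and let $s(n)/n\to\infty$ and $s(n)=2^{o(n)}$. Among the functions $f$ on $n$ variables that have a ROBDD-$i$ with at most $s(n)$ nodes over a given order, the worst-case sizes are those in Table 1.

Table 1. Worst-case size of the target diagram

| Target | Over the given order | Over the best order |
|---|---|---|
| ROBDD of $f$ | $2^{(\alpha+o(1))n}$ | $2^{(\gamma+o(1))n}$ |
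| ROBDD-∞ of $\neg f$ | $2^{(\alpha+o(1))n}$ | $2^{(\gamma+o(1))n}$ |

**Proof.** The upper bounds in the first row are Propositions 4(a) and 5. For the second row, exchange the terminals of the ROBDD. A ROBDD with $t$ nodes has an equivalent ROBDD-∞ with at most $2t+1$ nodes [3, Proposition 4].

For the lower bounds, apply Propositions 4(b) and 6 with $M\to\infty$ slowly enough that the hypotheses on $M$ hold and the diagrams have at most $s(n)$ nodes. These diagrams are thin, so they are ROBDDs-$i$. ■

## 6 Conclusions

We have determined how far the succinctness advantage of implied literals extends for diagrams of subexponential size. The exponent is $\log_63\approx0.6131$ when the variable order is kept, and $\gamma\approx0.4608$ when the ROBDD may choose its order. Both exponents are approached with a linear number of nodes and one implied literal per node. Allowing more literals per node, or any subexponential number of nodes, does not increase them. The same exponents govern negation of ROBDD-∞.

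The bound for the best order is reached by a reordering that ignores the diagram altogether. All these results are asymptotic and concern the worst case, and the constants in our linear-size examples are large. We have not determined the best-order exponent for diagrams of size $2^{\theta n}$ with a fixed $\theta>0$, where Proposition 5 gives only an upper bound.
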